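# A POLYNOMIAL GAP BETWEEN RANDOMIZED AND DETERMINISTIC FIRST-ORDER METHODS FOR LIPSCHITZ CONVEX MINIMIZATION OVER A GIVEN SET

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projective algorithms for variational inclusions use a convex set that is known to contain a solution. We show that the value of this information can depend on whether the algorithm is randomized. The setting is the inclusion $0\in\partial f(x)$, where $f$ is convex and 1-Lipschitz and is accessed through exact values and subgradients. For every sufficiently small $\varepsilon$, there is a polytope in a Euclidean unit ball on which, up to logarithmic factors, accuracy $\varepsilon$ costs $\varepsilon^{-2}$ queries for deterministic methods and $\varepsilon^{-12/7}$ queries for randomized methods. We also obtain one compact convex subset of $L_2[0,1]$ on which the two complexities have different exponents. Only queries are counted, and the randomized method is not computationally efficient.

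**Keywords.** Variational inclusion problem, a priori set, oracle complexity, randomized algorithm, nonsmooth convex minimization.

## 1. Introduction and Preliminaries

Let $H$ be a real Hilbert space. Given monotone operators $\mathbb F$ and $\mathbb G$, the variational inclusion problem asks for $x\in H$ with

$$0\in(\mathbb F+\mathbb G)x. \tag{1.1}$$

For cocoercive $\mathbb F$ and maximal monotone $\mathbb G$, Cholamjiak [6] assumes that a closed convex set $P$ is known to contain a solution. In that algorithm, two relaxed forward-backward steps from $x^k$ give a point $h^{k+1}$, and the next iterate is

$$x^{k+1}=\Pi_P\big(h^{k+1}+\theta^k(h^{k+1}-h^k)+\delta^k(h^k-h^{k-1})\big), \tag{1.2}$$

where $\Pi_P$ is the metric projection. Weak convergence holds under summability conditions. This leaves open how much can be gained from knowing $P$, and whether a deterministic scheme can obtain all of that gain.

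We study the case $\mathbb F+\mathbb G=\partial f$, with $f$ convex and Lipschitz, in the oracle model of Nemirovski and Yudin [11]. On the classical domains randomization does not help. Braun, Guzmán and Pokutta [2] matched the randomized and deterministic complexities for boxes, and for $\ell_p$ balls in the low- and high-dimensional regimes. On high-dimensional Euclidean balls even quantum queries give no gain [9]. A separation is known for finite sums [19], but there each query sees only one summand.

For general domains, Srebro and Sridharan [16] gave a lower bound in terms of the fat-shattering dimension. Recently, Bullins, Guzmán, Martínez-Rubio and Molina [4] gave an upper bound in terms of its sequential version; see also [10]. These bounds nearly agree on $\ell_p$ balls.

We show that on general domains the randomized and deterministic complexities can differ by a power of the accuracy (Theorems 2.8 and 3.1). We are not aware of an earlier polynomial separation for an exact first-order oracle. Our domain is the convex hull of a random tree code. An adversary can make a deterministic method follow a branch of the tree almost level by level. However, correlation with a deep part of a branch identifies everything above it, up to a short list, and batches of random queries can exploit this.

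Several ingredients come from earlier work. Gaussian smoothing is used as in [7]. The number of rounds, about $d^{1/3}\varepsilon^{-2/3}$, and the reuse of Gaussian samples at nearby points come from parallel optimization [3, 5], where the total query bounds remain at least of order $\varepsilon^{-2}$. The use of a minimax argument and covering numbers to choose iterates follows [4]. We also use ghost samples [18], sequential covers [1, 14] and the idea of a tree code [15]. The new steps are a query bound in terms of an entropy for *batches* (Theorem 2.4), and a set on which this entropy is polynomially smaller than the deterministic complexity (Lemma 2.6).

Throughout, $c$ and $C$ denote positive absolute constants. We now fix the model and collect four standard lemmas.

**Definition 1.1.** Let $P\subset H$ be nonempty, compact and convex. An *instance* is a convex 1-Lipschitz function $f:H\to\mathbb R$ with a Borel selection $g(x)\in\partial f(x)$. A query at any $x\in H$ returns $(f(x),g(x))$. A method knows $P$ and $\varepsilon$, queries adaptively and outputs $\hat x\in P$. It *succeeds* if $f(\hat x)\le\min_Pf+\varepsilon$.

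1. $Q_{\rm det}(P,\varepsilon)$ is the least $T$ such that a deterministic method with at most $T$ queries succeeds on every instance.
2. $Q_{\rm ran}(P,\varepsilon)$ is the least $T$ such that a randomized method with at most $T$ queries succeeds with probability at least $2/3$ on every instance.

Both quantities are unchanged when $P$ and $\varepsilon$ are multiplied by the same positive number. If $P$ lies in a ball of radius $R$, the projected subgradient method gives [11]

$$Q_{\rm ran}(P,\varepsilon)\le Q_{\rm det}(P,\varepsilon)\le C(1+R^2/\varepsilon^2). \tag{1.3}$$

All our lower bounds use functions with a global minimizer in $P$. Hence our results also hold under the assumption $(\partial f)^{-1}(0)\cap P\ne\emptyset$ of [6].

**Lemma 1.2.** [8] *Let $(\Phi_e)$ be a family of continuous convex functions on a nonempty compact convex set $Z\subset\mathbb R^p$. Then $\min_Z\sup_e\Phi_e=\sup_\mu\min_Z\mathbb E_{e\sim\mu}\Phi_e$, where $\mu$ ranges over finitely supported probability measures.*

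**Lemma 1.3.** [13] *Let $y\in\operatorname{conv}A$, where all points of $A\subset H$ have norm at most $R$. For each integer $q\ge1$ there are $y_1,\dots,y_q\in A$ with $\|y-\frac1q\sum_ly_l\|^2\le R^2/q$.*

**Lemma 1.4.** [12] *Let $b,\phi_1,\dots,\phi_m$ be vectors in a Hilbert space with $\|\phi_j\|^2\le\beta$, and let $s>0$. Start from $w=0$ and visit $j=1,\dots,m$. While $|\langle\phi_j,b-w\rangle|>s$, replace $w$ by $w\pm s\phi_j/\beta$, using the sign of $\langle\phi_j,b-w\rangle$. Then at most $\beta\|b\|^2/s^2$ updates occur.*

*Proof.* Each update decreases $\|b-w\|^2$ by at least $s^2/\beta$. □

**Lemma 1.5.** *Let $X$ be a sum of $\ell$ independent vectors, each uniform on $\{\pm d^{-1/2}\}^d$. Let $E\subset\mathbb R^d$ be a subspace of dimension at most $m$. Then*

$$\mathbb P\big(\|\Pi_EX\|^2>t\ell/d\big)\le e^{-t/4+m/2}.$$

*Proof.* We have $\mathbb Ee^{\langle w,X\rangle}\le e^{\ell\|w\|^2/(2d)}$ for every $w$. Average over $w=\sqrt{d/(2\ell)}\,\Pi_EG$, with $G$ standard Gaussian. This gives $\mathbb Ee^{d\|\Pi_EX\|^2/(4\ell)}\le2^{m/2}$. Now apply Markov's inequality. □

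## 2. Complexity Results

### 2.1. A randomized algorithm for an arbitrary set

In this subsection, $K\subset\mathbb R^d$ is nonempty, compact and convex, all its points have norm at most $R$, and $0<\varepsilon\le R$. Let $U$ be a finite subset of the unit ball that contains $0$ and is an $\varepsilon/(4R)$-net of the ball. Put

$$\rho=\frac{\varepsilon}{\sqrt d},\qquad \alpha=\Big(\frac\rho R\Big)^{2/3},\qquad \lambda=2\log\frac{2R}\varepsilon,\qquad I=\Big\lceil\frac{7\lambda}\alpha\Big\rceil. \tag{2.1}$$

The algorithm will use $I$ rounds of $N$ queries each.

**Definition 2.1.** A *batch* is a subset of $U$ with at most $2N$ elements. A *predictor* $\pi$ assigns a number $\pi(X_1,\dots,X_i;h)$ to all batches $X_1,\dots,X_i$ with $i\le I$ and all $h\in X_i$. A family of predictors is an *$s$-cover* if, for every $y\in K$ and all batches $X_1,\dots,X_I$, some member satisfies

$$|\pi(X_1,\dots,X_i;h)-\langle h,y\rangle|\le s\qquad(i\le I,\ h\in X_i). \tag{2.2}$$

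The *batch entropy* $L(s)$ is the binary logarithm of the least size of an $s$-cover.

Thus a predictor sees the whole current batch, but no later batch. The member satisfying (2.2) may be selected in hindsight. The function $L$ is finite and nonincreasing.

A *cut* is a function $a(x)=\langle h,x\rangle+b$ with $h\in U$ and $b\in\frac\varepsilon2\mathbb Z\cap[-2R,R]$. There are finitely many cuts, and each is at most $2R$ on $K$. Write

$$\psi(a,z)=(a(z)-2\varepsilon)_+.$$

An *environment* consists of a point $y\in K$ and probability distributions $D_1,\dots,D_I$ on the cuts that satisfy $a(y)\le0$. In round $i$, a list $S_i$ of $N$ independent cuts is drawn from $D_i$. The distribution $D_i$ may depend on $S_1,\dots,S_{i-1}$. A *learner* chooses points $z_i\in K$, $0\le i\le I$, as functions of $S_1,\dots,S_i$. Its error in round $i$ is $\xi_i=\mathbb E_{a\sim D_i}\psi(a,z_i)$.

**Lemma 2.2.** *For each $\kappa>0$ there is a learner such that, in every environment,*

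$$\mathbb E\sum_{i=1}^I\big(\xi_i+\kappa\|z_i-z_{i-1}\|^2\big)\le\kappa R^2+\frac2N\int_\varepsilon^RL(s)\,ds. \tag{2.3}$$

*Proof.* The learners form a finite product of copies of $K$. In a fixed environment, the law of the samples does not depend on the learner. Hence the left side of (2.3) is continuous and convex in the learner. By Lemma 1.2, it suffices to find a learner for each finitely supported random environment.

Let $Y$ be the point of this random environment, and let $\mathcal F_i$ be generated by $S_1,\dots,S_i$. Take $z_i=\mathbb E[Y\mid\mathcal F_i]\in K$. This is a martingale, so $\mathbb E\sum_i\|z_i-z_{i-1}\|^2\le R^2$.

Given the environment and all the samples, draw independent *ghost lists* $S_i'$ with laws $\mathbb E[D_i^{\otimes N}\mid\mathcal F_i]$. Each entry of $S_i'$ then has law $\bar D_i=\mathbb E[D_i\mid\mathcal F_i]$. Both $z_i$ and $\bar D_i$ are $\mathcal F_i$-measurable, so Jensen's inequality gives

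$$\mathbb E\xi_i=\mathbb E\int\psi(a,z_i)\,d\bar D_i(a)\le\mathbb E\int\psi(a,Y)\,d\bar D_i(a)=\frac1N\,\mathbb E\sum_{a\in S_i'}\psi(a,Y).$$

Let $Z_s$ count the ghost entries, over all rounds, with $a(Y)>2s$. Then

$$\mathbb E\sum_i\xi_i\le\frac2N\int_\varepsilon^R\mathbb EZ_s\,ds.$$

It remains to show that $\mathbb EZ_s\le L(s)$.

By Bayes' formula, given all earlier real and ghost lists, the pair $(S_i,S_i')$ has law $\mathbb E[D_i^{\otimes2N}\mid\mathcal F_{i-1}]$. For each $j$, this law is invariant under swapping the $j$-th entries of the two lists.

Let $X_i$ be the set of gradients of the cuts in $S_i$ and $S_i'$. Fix a predictor $\pi$. Mark an entry $\langle h,\cdot\rangle+b$ of round $i$ if $\pi(X_1,\dots,X_i;h)+b>s$, and let $m_i$ be the number of marked entries in that round. The marks are determined by the past and by the $N$ unordered pairs of corresponding entries. Given this information, the probability that no entry of $S_i$ is marked is at most $2^{-m_i}$. Successive conditioning yields

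$$\mathbb E\Big[2^{m_1+\dots+m_I}\,\mathbf 1\{\text{no real entry is marked}\}\Big]\le1. \tag{2.4}$$

In a smallest $s$-cover, some predictor satisfies (2.2) for $y=Y$. It marks no real entry, because real entries have $a(Y)\le0$. It marks every ghost entry counted by $Z_s$. Summing (2.4) over the cover gives $\mathbb E2^{Z_s}\le2^{L(s)}$, and hence $\mathbb EZ_s\le L(s)$. □

Fix a trial level $\tau\in\mathbb R$. A query at $w$ gives the minorant $\ell_w(x)=f(w)+\langle g(w),x-w\rangle$ of $f$. We round $\ell_w-\tau=\langle g(w),\cdot\rangle+b_0$ to a cut $a_w$ by the following rule. If $|b_0|>R$, put $a_w=0$. Otherwise replace $g(w)$ by its first nearest point in a fixed ordering of $U$, and replace $b_0$ by the largest multiple of $\varepsilon/2$ not exceeding $b_0-\varepsilon/4$.

If $y\in K$ and $f(y)\le\tau$, then $b_0\le R$, and in both cases

$$a_w(y)\le0,\qquad \ell_w-\tau\le a_w+\varepsilon\ \text{ on }K. \tag{2.5}$$

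**Algorithm 2.3.** *Randomized batch level algorithm*

**Initialization:** Given $\tau$, take the learner of Lemma 2.2 with $\kappa=\varepsilon/(\alpha R^2)$. Set $x_0=z_0$.

**Iterative Steps:** For $i=1,\dots,I$:

**Step 1:** Put $p_i=(1-\alpha)x_{i-1}+\alpha z_{i-1}$. Query $N$ points $p_i+\rho G$, with independent standard Gaussian vectors $G$. Let $S_i$ be the list of the resulting cuts.

**Step 2:** Obtain $z_i$ from the learner.

**Step 3:** If $\alpha\|z_i-z_{i-1}\|\le\rho/\sqrt\lambda$, *accept* the round and put $x_i=(1-\alpha)x_{i-1}+\alpha z_i$. Otherwise put $x_i=x_{i-1}$.

**Output:** $x_I\in K$.

**Theorem 2.4.** *Suppose that*

$$N\ge\frac{2\alpha}\varepsilon\int_\varepsilon^RL(s)\,ds. \tag{2.6}$$

*If $\tau\ge\min_Kf$, then Algorithm 2.3 gives $f(x_I)\le\tau+36\varepsilon$ with probability at least $2/3$. Consequently,*

$$Q_{\rm ran}(K,73\varepsilon)\le C\lambda^2IN.$$

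*Proof.* The point $p_i$ is a function of $S_1,\dots,S_{i-1}$. By (2.5), a minimizer of $f$ on $K$ and the laws $D_i$ of $a_{p_i+\rho G}$ form an environment. The right side of (2.3) is at most $2\varepsilon/\alpha$. By Markov's inequality, with probability at least $2/3$,

$$\sum_i\xi_i\le6\varepsilon/\alpha\qquad\text{and}\qquad\sum_i\|z_i-z_{i-1}\|^2\le6R^2. \tag{2.7}$$

Assume (2.7). A rejected round has $\|z_i-z_{i-1}\|^2>\rho^2/(\alpha^2\lambda)=\alpha R^2/\lambda$. Hence at most $6\lambda/\alpha$ rounds are rejected, and at least $\lambda/\alpha$ are accepted.

Let $G$ be a fresh standard Gaussian vector and put $F(x)=\mathbb E_Gf(x+\rho G)$. Then $f\le F\le f+\varepsilon$.

Consider an accepted round, and put $v=(x_i-p_i)/\rho$, so that $\|v\|^2\le1/\lambda\le1$. At the point $w=x_i+\rho G$, the ratio of the Gaussian density centered at $x_i$ to the one centered at $p_i$ is $e^{\langle v,G\rangle+\|v\|^2/2}$. This is less than $5$ unless $\langle v,G\rangle>1$, an event of probability at most $e^{-\lambda/2}=\varepsilon/(2R)$. Since $0\le\psi\le2R$,

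$$\mathbb E_G\,\psi(a_w,z_i)\le5\xi_i+\varepsilon.$$

Moreover, by (2.5),

$$\begin{aligned}
f(w)&=(1-\alpha)\,\ell_w(x_{i-1}+\rho G)+\alpha\,\ell_w(z_i+\rho G)\\
&\le(1-\alpha)f(x_{i-1}+\rho G)+\alpha\big(\tau+3\varepsilon+\psi(a_w,z_i)+\rho\|G\|\big).
\end{aligned}$$

Averaging over $G$ gives

$$F(x_i)-\tau\le(1-\alpha)\big(F(x_{i-1})-\tau\big)+5\alpha(\varepsilon+\xi_i).$$

We have $F(x_0)-\tau\le3R$. Iterating over the accepted rounds and using (2.7),

$$f(x_I)-\tau\le3Re^{-\lambda}+5\varepsilon+30\varepsilon\le36\varepsilon.$$

For the second assertion, search for $\tau$ by bisection. Start with the interval $[f(x)-2R,f(x)]$ for some $x\in K$, and let $k=\lceil\log_2(2R/\varepsilon)\rceil$. At the midpoint $\tau$, run the algorithm $k+1$ times and evaluate $f$ at the outputs. If some value is at most $\tau+36\varepsilon$, make $\tau+36\varepsilon$ the upper endpoint. Otherwise make $\tau$ the lower endpoint.

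After $k$ steps the interval has length at most $73\varepsilon$, and we hold a point of $K$ whose value is at most the upper endpoint. The lower endpoint exceeds $\min_Kf$ with probability at most $k3^{-k-1}\le1/3$. □

### 2.2. A polytope with small batch entropy

Let $n=2^{7j}$ with $j$ large, and put

$$d=n^{8/7},\qquad R=\sqrt{8n}.$$

Fix an $n^{-2}$-net $U_n$ of the unit ball of $\mathbb R^d$, contained in the ball, with $0\in U_n$ and $|U_n|\le(3n^2)^d$.

A *node* is a binary string of length at most $n$. The *root* is the empty string, and a *leaf* is a string of length $n$. A *path* is a nonempty sequence of nonroot nodes, each a child of the preceding one.

Attach a vector $u_v\in\{\pm d^{-1/2}\}^d$ to every nonroot node $v$. For a path $\Gamma$, put $u_\Gamma=\sum_{v\in\Gamma}u_v$. Let $y(v)$ be the sum of the vectors attached to the nonempty prefixes of $v$. Define

$$K_n=\operatorname{conv}\{y(\sigma):\sigma\text{ is a leaf}\},\qquad h_v=\tfrac12(u_{v0}-u_{v1})\quad(|v|<n).$$

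A path $\Gamma$ is *heavy* for a subspace $E$ if $\|\Pi_Eu_\Gamma\|^2>10n|\Gamma|/d$. A node is *exposed* by $E$ if some heavy path starts at it.

**Lemma 2.5.** *For all large $n$, the vectors $u_v$ can be chosen so that the following hold.*

1. *$K_n$ lies in the ball of radius $R$ about $0$.*
2. *There is a set of at least $2^{n-1}$ leaves, called regular, such that $\langle h_v,y(\sigma)-y(\sigma')\rangle\ge1/2$ whenever regular leaves $\sigma$ and $\sigma'$ extend $v0$ and $v1$, respectively.*
3. *$K_n$ contains the ball of radius $n^{3/7}/10$ about $0$.*
4. *Every subspace spanned by at most $n$ vectors of $U_n$ exposes at most $n^3$ nodes.*

*Proof.* Choose the $u_v$ independently and uniformly. We show that each property holds with probability tending to one.

(1) By Lemma 1.5, the failure probability is at most $2^ne^{-3d/2}$.

(2) Call $\sigma$ regular if $(-1)^{\sigma_{|v|+1}}\langle h_v,y(\sigma)-y(v)\rangle\ge1/4$ for every proper prefix $v$ of $\sigma$. This implies the stated separation. The left side equals

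$$\tfrac12-\tfrac12\langle u_{v0},u_{v1}\rangle\pm\langle h_v,X\rangle,$$

where $X$ is a sum of fewer than $n$ node vectors independent of $h_v$. By Hoeffding's inequality, a given leaf fails to be regular with probability at most $n(e^{-d/32}+e^{-d/(128n)})$, which tends to $0$. Now apply Markov's inequality to the number of irregular leaves.

(3) Fix a unit vector $w$ and a node of depth $t=3\log_2n$. Descend from that node, always choosing the child with the larger value of $\langle w,u_v\rangle$. The resulting increments are independent and have second moment at most $2/d$. By Khintchine's inequality, each has mean

$$\tfrac12\mathbb E|\langle w,u-u'\rangle|\ge\tfrac12\mathbb E|\langle w,u\rangle|\ge\frac1{2\sqrt{3d}}.$$

By Chebyshev's inequality, their sum is at least $n/(8\sqrt d)$ with probability at least $1/2$.

There are $n^3$ independent subtrees at depth $t$, so all of them fail with probability at most $2^{-n^3}$. Take a union bound over a $1/R$-net of the sphere of size at most $(3R)^d$. Together with (1), this shows that the support function of $K_n$ on the sphere is at least $n/(8\sqrt d)-t-1\ge n^{3/7}/10$.

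(4) Fix such a subspace $E$. By Lemma 1.5, a given path is heavy with probability at most $e^{-2n}$, and these events are independent for disjoint paths. There are at most $n2^{n+1}\le e^n$ paths. Hence $E$ has $n^2$ disjoint heavy paths with probability at most $e^{-n^3}$. There are at most $|U_n|^n=e^{o(n^3)}$ subspaces, so with high probability this happens for none of them.

Now take a maximal disjoint family of heavy paths for $E$. Every heavy path meets one of its members, so its first node is a prefix of that member's last node. There are fewer than $n^2$ last nodes, each with at most $n$ nonempty prefixes. □

Fix vectors as in Lemma 2.5.

**Lemma 2.6.** *Let $K=K_n$. Let $I$ and $N$ be any positive integers, and put $m=2IN$. For $s>0$:*

1. *$L(s)\le C(n/s)\log(2m+1)$, for every finite subset $U$ of the unit ball.*
2. *If $U=U_n$ and $m\le n$, then*
$$L(s)\le C\log^3n\,\Big(\frac{\sqrt{nI}}s+\frac{n^{6/7}}{s^2}\Big).$$

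*Proof.* We index predictors by *advice*, chosen with knowledge of $y$ and of all the batches, and we count the possible advice. A predictor outputs $0$ when its advice is not applicable.

Read the batches in order, using a fixed order within each batch. There are at most $m$ positions. Suppose that a predictor can compute the vector $\phi_j$ of Lemma 1.4 when it reaches position $j$. Given the positions and signs of the updates, it can reproduce that procedure without knowing $b$. It then predicts every $\langle\phi_j,b\rangle$ within $s$. The binary logarithm of the number of such update lists is at most

$$\beta\|b\|^2s^{-2}\log_2(2m+1), \tag{2.8}$$

with $\|b\|$ replaced by a uniform upper bound. Taking $b=y$ and $\phi=h$ gives

$$L(s)\le R^2s^{-2}\log_2(2m+1). \tag{2.9}$$

For $q\ge1$, Lemma 1.3 provides leaves $\sigma^1,\dots,\sigma^q$ with

$$y=\frac1q\sum_{l=1}^qy(\sigma^l)+b_0,\qquad\|b_0\|^2\le R^2/q.$$

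(1) For $s>1$, use (2.9). For $s\le1$, take $q=\lceil1/s\rceil$, include the $q$ leaves in the advice at a cost of $qn$ bits, and apply (2.8) to $b_0$.

(2) Let $E_i$ be the span of $X_1\cup\dots\cup X_i$. Let $v_i^l$ be the longest prefix of $\sigma^l$ exposed by $E_i$, or the root if there is none. In round $i$ the predictor knows $E_i$, and so it can list the exposed nodes. By Lemma 2.5(4), all the nodes $v_i^l$ can be specified at a total cost of $qI\log_2(n^3+1)$ bits.

Put $\nu=1+\log_2n$. By a fixed rule, partition the levels $|v_i^l|+1,\dots,n$ into a family $\mathcal J_i^l$ of at most $\nu$ dyadic intervals. For a dyadic interval $J$, let $y_J^l$ be the sum of the node vectors of $\sigma^l$ at the levels in $J$.

If $J$ belongs to some $\mathcal J_i^l$, take the last such round $i$ and put $b_J^l=\Pi_{E_i}y_J^l$. Otherwise put $b_J^l=0$. In the first case, the path in question starts strictly below $v_i^l$, so it is not heavy for $E_i$. Therefore

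$$\|b_J^l\|^2\le10n|J|/d. \tag{2.10}$$

The spaces $E_i$ increase. Hence $\langle h,y_J^l\rangle=\langle h,b_J^l\rangle$ whenever $h\in X_i$ and $J\in\mathcal J_i^l$.

In an orthogonal sum of copies of $\mathbb R^d$, define

$$b=\Big(b_0,\ \big(q^{-1/2}b_J^l\big)_{l,J}\Big),\qquad\phi_i(h)=\Big(h,\ \big(q^{-1/2}\mathbf 1\{J\in\mathcal J_i^l\}\,h\big)_{l,J}\Big).$$

For $h\in X_i$ we then have

$$\langle h,y\rangle=\frac1q\sum_l\langle h,y(v_i^l)\rangle+\langle\phi_i(h),b\rangle.$$

The predictor can compute the first term and the vector $\phi_i(h)$, and $\|\phi_i(h)\|^2\le1+\nu$. The dyadic intervals have total length $n\nu$, so (2.10) gives

$$\|b\|^2\le\frac{R^2}q+\frac{10\nu n^2}d=\frac{R^2}q+10\nu n^{6/7}.$$

By (2.8),

$$L(s)\le C\log^3n\,\Big(qI+\frac{R^2}{qs^2}+\frac{n^{6/7}}{s^2}\Big).$$

If $s\le R/\sqrt I$, choose $q=\lfloor R/(s\sqrt I)\rfloor$. Otherwise use (2.9). □

**Proposition 2.7.** *Let $n$ be large, $0<\varepsilon\le1$ and $\Lambda=\log(n/\varepsilon)$. Then*

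$$Q_{\rm ran}(K_n,73\varepsilon)\le C\Lambda^5\,n/\varepsilon. \tag{2.11}$$

*If also $\varepsilon\ge n^{-1/14}\log^4n$, then*

$$Q_{\rm ran}(K_n,73\varepsilon)\le C\Lambda^8\,n^{6/7}/\varepsilon^2. \tag{2.12}$$

*Proof.* By (2.1), $\lambda\le C\Lambda$ and $I\le C\Lambda n^{5/7}\varepsilon^{-2/3}$. For $B>0$, the choice $N=\lceil2\alpha B\rceil$ gives $IN\le I+16\lambda B$. It satisfies (2.6) provided that $\varepsilon^{-1}\int_\varepsilon^RL(s)\,ds\le B$.

For (2.11), take any admissible net and $B=C_1\Lambda^2n/\varepsilon$. For each fixed $C_1$ and large $n$, we have $\log(2m+1)\le3\Lambda$. Lemma 2.6(1) then gives the required inequality if $C_1$ is a large absolute constant.

For (2.12), take $U=U_n$ and $B=C_1\Lambda^5n^{6/7}\varepsilon^{-2}$. The lower bound on $\varepsilon$ ensures that $n^{-2}\le\varepsilon/(4R)$ and $2IN\le n$ for large $n$. Lemma 2.6(2) then gives the required inequality.

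In both cases, apply Theorem 2.4. □

### 2.3. The separation

**Theorem 2.8.** *For every sufficiently small $\varepsilon>0$ there is a polytope $P$ in the unit ball of $\mathbb R^d$, with $d\le C\varepsilon^{-16/7}$, such that*

$$\frac{c\,\varepsilon^{-2}}{\log(1/\varepsilon)}\le Q_{\rm det}(P,\varepsilon)\le C\varepsilon^{-2}$$

*and*

$$c\,\varepsilon^{-12/7}\le Q_{\rm ran}(P,\varepsilon)\le C\varepsilon^{-12/7}\log^8(1/\varepsilon).$$

*Proof.* Take the largest $n=2^{7j}$ with $20\varepsilon\sqrt{8n}\le1$, and let $P=20\varepsilon K_n$. Then $n$ is of order $\varepsilon^{-2}$. By scaling, it suffices to treat $K_n$ with accuracy $1/20$. The upper bounds follow from (1.3) and (2.12).

*The deterministic lower bound.* We use the following splitting property.

> (S) For every set $\Sigma$ of at least two leaves, there is a node $v$ such that each of $v0$ and $v1$ has at least $|\Sigma|/(2n)$ extensions in $\Sigma$.

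To prove it, descend from the root, always to the child with more extensions in $\Sigma$. If (S) failed, the final leaf alone would account for more than half of $\Sigma$, which is impossible.

Let $k=\lfloor(n-1)/\log_2(2^{11}n^3)\rfloor$. Consider a deterministic method with queries $x_1,\dots,x_{k-1}$ and output $x_k$. We construct unit vectors $e_1,\dots,e_k$ while shrinking a set $\Sigma$, which initially consists of all regular leaves.

When $x_i$ is presented, put

$$V_i=\operatorname{span}\{x_1,\dots,x_i,e_1,\dots,e_{i-1}\},$$

with $V_0=\{0\}$. Extend the orthonormal basis of $V_{i-1}$ by at most two vectors to a basis of $V_i$. Split $[-R,R]$ into $32n$ intervals of length $1/(4\sqrt{2n})$. Keep a largest part of $\Sigma$ on which each new coordinate of $y(\sigma)$ stays in one interval. This divides $|\Sigma|$ by at most $(32n)^2$. Since $\dim V_i\le2n$, the remaining leaves satisfy

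$$\|\Pi_{V_i}(y(\sigma)-y(\sigma'))\|\le1/4.$$

Choose $v$ by (S), and put $w=\Pi_{V_i^\perp}h_v$, so that $\|w\|\le1$. By Lemma 2.5(2), $\langle w,y(\sigma)-y(\sigma')\rangle\ge1/4$ for all $\sigma,\sigma'\in\Sigma$ extending $v0$ and $v1$, respectively. Hence $w\ne0$, and for one of the choices $e_i=\pm w/\|w\|$, all leaves in one of these two groups satisfy $\langle e_i,y(\sigma)\rangle\ge1/8$. Keep that group.

A whole step divides $|\Sigma|$ by at most $2^{11}n^3$. By the choice of $k$, at least two leaves are present whenever (S) is used. Define

$$f_i(x)=\max\Big\{0,\ \max_{j\le i}\Big(\frac18-\frac j{16k}-\langle e_j,x\rangle\Big)\Big\},\qquad f=f_k.$$

Answer the query $x_i$ with $f_i(x_i)$ and $-e_j$, where $j$ is the least maximizing index.

We have $e_j\perp x_i$ for $j\ge i$. So at $x_i$, the term with index $i$ is at least $1/16$ and exceeds every later term by at least $1/(16k)$. Consequently,

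$$f=f_i\quad\text{on the ball of radius }1/(32k)\text{ about }x_i, \tag{2.13}$$

and all the answers are those of the single function $f$. A surviving leaf satisfies $f(y(\sigma))=0=\min_{\mathbb R^d}f$, whereas $f(x_k)\ge1/16$. Thus $Q_{\rm det}(K_n,1/20)\ge k\ge cn/\log n$.

*The randomized lower bound.* We use string guessing, as in [2]. Let $r=\lfloor n^{6/7}/100\rfloor$. By Lemma 2.5(3), $K_n$ contains $\{\pm1\}^r\times\{0\}$. For uniform $\omega\in\{\pm1\}^r$, let

$$f_\omega(x)=\max\Big\{0,\ \max_{j\le r}\big(1-\omega_jx(j)\big)\Big\}.$$

Its global minimum $0$ is attained in $K_n$.

Given a query $x$, inspect the signs $\omega_j$ in decreasing order of $|x(j)|$, breaking ties by index. Stop at the first $j$ with $\omega_jx(j)\le0$. This index attains the maximum and determines the answer. If there is no such index, all signs are inspected, and a subgradient is returned by a fixed rule.

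Each newly inspected sign stops the inspection with conditional probability at least $1/2$. So a query inspects at most two new signs in expectation. Count the output as one more query. Success forces all $r$ signs to be inspected. A method with $T$ queries therefore satisfies $2r/3\le2(T+1)$, which gives $T\ge cn^{6/7}$. □

**Remark 2.9.** By (2.13), $\partial f$ and $\partial f_i$ have the same resolvent at $x_i$ for every step $0<\gamma\le1/(32n)$. The deterministic lower bound on $K_n$ therefore also holds if such resolvent evaluations are allowed as queries. In particular, it applies to (1.2) with $\mathbb F=0$, $\mathbb G=\partial f$ and steps in this range, for all inertial and relaxation parameters. We make no claim about larger steps.

## 3. Applications

The polytope in Theorem 2.8 depends on the accuracy. We first show that, in infinite dimensions, one set can have different randomized and deterministic exponents.

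**Theorem 3.1.** *There is a compact convex set $P\subset L_2[0,1]$ such that*

$$Q_{\rm ran}(P,\varepsilon)\le\varepsilon^{-3/2-o(1)}\quad\text{as }\varepsilon\to0,$$

*while $Q_{\rm det}(P,\varepsilon)\ge c\,\varepsilon^{-14/9}/\log(1/\varepsilon)$ along a sequence $\varepsilon\to0$.*

*Proof.* We first check that, for $0<\eta\le\sqrt{8n}$,

$$Q_{\rm ran}(K_n,\eta)\le C\,(n^{9/14}/\eta)^{3/2}\log^C(n/\eta). \tag{3.1}$$

Up to logarithmic factors, we have three bounds:

- $n/\eta^2$ for $\eta\ge n^{1/14}$, by (1.3);
- $n^{6/7}\max\{1,\eta^{-2}\}$ for $n^{-1/14}\log^5n\le\eta\le n^{1/14}$, by (2.12);
- $n/\eta$ for smaller $\eta$, by (2.11).

In its range, each is at most $n^{27/28}\eta^{-3/2}$ up to logarithmic factors. This proves (3.1).

Put $P_l=n_l^{-9/14}K_{n_l}$. This set contains $0$ and lies in the ball of radius $r_l=\sqrt8\,n_l^{-1/7}$. Choose admissible $n_l$ increasing so quickly that

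$$r_1\le\tfrac12,\qquad r_{l+1}\le\tfrac12r_l,\qquad M_l:=\sum_{j<l}n_j^{8/7}\le\log\log n_l.$$

Place the sets $P_l$ in mutually orthogonal subspaces of $L_2[0,1]$. Then $P=\{\sum_ly_l:y_l\in P_l\}$ is compact and convex.

Functions that depend only on the $l$-th component give $Q_{\rm det}(P,n_l^{-9/14}/20)\ge cn_l/\log n_l$, by the proof of Theorem 2.8. This is the stated lower bound.

For the upper bound, let $\varepsilon$ be small and let $l$ be the last index with $r_l\ge\varepsilon$. Then $n_l\le C\varepsilon^{-7}$. Replacing $P$ by $P'=P_1\times\dots\times P_l$ raises the minimum by at most $2\varepsilon$. It suffices to minimize the convex 2-Lipschitz function $\varphi=f+\operatorname{dist}(\cdot,P')$ to accuracy $\varepsilon$ over $[-1,1]^{M_l}\times P_l\supset P'$. Indeed, $f(\Pi_{P'}x)\le\varphi(x)$, and $\varphi=f$ on $P'$.

We remove the first $M_l$ coordinates by nested ternary searches. Put

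$$k=\lceil\log^2(1/\varepsilon)\rceil,\qquad\delta_0=\varepsilon(k+2)^{-M_l}=\varepsilon^{1+o(1)}.$$

Let $\chi(t)$ be the partial minimum of $\varphi$ over the later coordinates, with the current coordinate equal to $t$ and the earlier ones fixed. It is convex and 2-Lipschitz. Suppose that an inner procedure returns a feasible point with value at most $\chi(t)+\delta$, where $\delta\ge\delta_0$.

Call this procedure at the two trisection points of the current interval. Discard the outer third on the side of the larger returned value. By convexity, this raises the minimum of $\chi$ by at most $\delta$. After $k$ such steps, one further call in the remaining interval gives error at most

$$(k+1)\delta+4(2/3)^k\le(k+2)\delta.$$

Thus accuracy $\varepsilon$ is reached with $(2k+1)^{M_l}=\varepsilon^{-o(1)}$ minimizations over $P_l$, each to accuracy $\delta_0$. By (3.1) and scaling, each costs $\varepsilon^{-3/2-o(1)}$ queries. Repeat each one $O(\log(1/\varepsilon))$ times and keep the best output. Then all of them succeed with probability at least $2/3$, and the final error is at most $3\varepsilon$. □

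Our second application concerns the two dimensions used in [4, 16]. The *fat-shattering dimension* of $K$ at margin $s$ is the largest $m$ for which there are vectors $h_1,\dots,h_m$ in the unit ball and numbers $t_1,\dots,t_m$ with this property: for every $\omega\in\{\pm1\}^m$, some $y\in K$ satisfies $\omega_j(\langle h_j,y\rangle-t_j)\ge s$ for all $j$. In the *sequential* version, $h_j$ and $t_j$ may depend on $\omega_1,\dots,\omega_{j-1}$.

**Corollary 3.2.** *For each fixed $s>0$, the fat-shattering dimension of $K_n$ at margin $s$ is $O_s(n^{6/7}\log^3n)$. Its sequential fat-shattering dimension at margin $1/4$ is at least $cn/\log n$.*

*Proof.* Suppose that $m\le n$ vectors are shattered at margin $s$. Round them to $U_n$, and use them as one batch, with $I=1$ and $N=n/2$. For large $n$, distinct sign patterns require distinct members of an $(s/2)$-cover. Hence $m\le L(s/2)$, and Lemma 2.6(2) gives the first bound. That bound is less than $n$ for large $n$, so larger shattered families are excluded too.

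For the second bound, apply (S) recursively to the regular leaves, keeping both groups at each split. Each group retains at least a fraction $1/(2n)$ of its parent. By Lemma 2.5(2), the two groups are separated by $1/2$ in the direction $h_v$. □

Sridharan [17, Section 10.1.2, Q3] asked whether the fat-shattering dimension determines the oracle complexity; see the discussion in [4]. Corollary 3.2 and Theorem 2.8 give a negative answer for deterministic methods. They also show that the sequential dimension can polynomially overestimate the randomized complexity.

## 4. Conclusions

For Lipschitz convex minimization with an exact first-order oracle, an a priori set can be nearly useless to every deterministic method and still give a polynomial gain to a randomized one. On the polytopes of Theorem 2.8, the projected subgradient method is optimal among deterministic methods up to a logarithm, while the optimal randomized exponent is $12/7$ instead of $2$. A gap in exponents also occurs on one compact convex subset of $L_2[0,1]$.

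These results concern the number of queries. The polytopes come from a probabilistic construction with exponentially many generating points, and the learner comes from a minimax theorem. The proof of Theorem 2.4 uses function values and convexity, so it does not cover general monotone operators in (1.1). We leave open whether a similar gap occurs for cocoercive operators, and how large the gap can be.
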